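\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}
\usepackage[T1]{fontenc}

\newcommand{\vt}{\boldsymbol}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\prob}{prob}
\DeclareMathOperator{\rank}{rank}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Network size computation from a Hankel matrix:\\
A proof by diagonal dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Consider $n$ agents running a random linear iteration on a strongly connected graph with a self-loop at every vertex. Garin and Yuan proved that the $n\times n$ Hankel matrix of an agent's states is invertible for almost all real parameters. For independent uniform parameters in a field of size $q$, they bounded the failure probability by $n^2/q$ for one agent and by $(n^3+n)/(2q)$ for all agents together. We give a short proof of these results, with the same constants. The parameters are replaced by zeros and powers of one indeterminate, so that the diagonal of the Hankel matrix dominates its determinant. No eigenvectors, Vandermonde matrices or controllability criteria are used. The same computation covers all the leading minors. Finally, a separate argument shows that the bound $n^2/q$ also holds for a given agent that returns its count at the first singular Hankel matrix, provided that all agents keep iterating.
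\end{abstract}

\section{Introduction}

Counting the agents of a network whose members have no identifiers is a basic problem of distributed computation. The limits of deterministic computation in such networks are studied in \cite{HOT}, and statistical estimators of the size are developed in \cite{VPS}. Garin and Yuan \cite{GY} proposed an approach through system identification: the agents run a linear system with random coefficients, and each of them reads the order of the system from a Hankel matrix of its own states.

Their main results, Theorems 1 and 2 of \cite{GY}, rest on the fact that a Hankel determinant is a non-zero polynomial in the coefficients and the initial states. This fact belongs to the theory of structural controllability, which goes back to Lin \cite{Lin} and was developed over finite fields by Sundaram and Hadjicostis \cite{SH}. The proof in \cite{GY}, modelled on \cite{SH}, treats controllability and observability separately. For each of them it restricts the system to a spanning tree with distinct self-loop weights, diagonalizes it, and reaches a Vandermonde matrix. Cowan et al.\ \cite[Prop.~2]{Cowan} prove real structural controllability by a short argument on the same kind of tree, using the theory of poles and minimal realizations.

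In this paper we work directly with the Hankel matrix. We take from these works the restriction to a spanning tree, and from \cite{GY} the degree count that gives the probability bounds. What changes is the proof that the determinant is non-zero. We choose the weights and the initial state together, so that the product of the diagonal entries has higher degree than every other term of the determinant. Isolating a term of highest degree is a standard device, which Kaltofen and Lee \cite{KL} applied to the Hankel minors arising in sparse interpolation. We have not found the substitution used here in the literature.

The idea and the result over the reals are presented in Sect.~\ref{sec:idea}, and the result over finite fields in Sect.~\ref{sec:finite}. Sect.~\ref{sec:stop} concerns the stopping rule of the algorithm, and is not needed for the two theorems. Sect.~\ref{sec:discussion} contains an example and a comparison. The complete proofs are in the appendix.

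\subsection{Problem setup}

Throughout the paper, $\G$ is a strongly connected directed graph with $n$ vertices and $m$ edges, including a self-loop at every vertex. Its edges carry weights $\lambda_1,\dots,\lambda_m$. The entry $A_{uv}$ of the $n\times n$ matrix $A$ is the weight of the edge from $v$ to $u$, and is zero if there is no such edge. Vertex $v$ has initial state $\xi_v$, and these states form the vector $\vt x(0)$. We call the $m+n$ quantities $\lambda_i$ and $\xi_v$ the \emph{parameters}.

Under the iteration $\vt x(k+1)=A\vt x(k)$, agent $r$ observes
\[ y^{(r)}(k)=\vt e_r^T A^k \vt x(0), \]
and forms the Hankel matrices
\[ H^{(r)}_j=\big[\,y^{(r)}(a+b)\,\big]_{0\le a,b\le j-1}\,. \]

\subsubsection*{Notation}
We write $\vt e_r$ for the coordinate vector of vertex $r$, and $\F_q$ for the field with $q$ elements. For a polynomial in several variables, degree means total degree. The degree of a Laurent polynomial in $t$ is its largest exponent, or $-\infty$ if the polynomial is zero.

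\section{Counting agents with a dominant diagonal}
\label{sec:idea}

\subsection{The main idea}

The output $y^{(r)}(k)$ is a sum over the walks of length $k$ that end at $r$. Number the vertices $0,\dots,n-1$ by their distance to $r$, and keep only the self-loops and a tree directed towards $r$. If the loop at $v$ has weight $t^v$, then the heaviest walk from $v$ makes all its loops at $v$ before leaving. With a suitable initial state, its contribution is $t^{v(k-v)}$. The identity
\begin{equation}\label{eq:square}
v(a+b-v)=\frac{a^2+b^2}{2}-\frac{(a-v)^2+(b-v)^2}{2}
\end{equation}
then shows that the $(a,b)$ entry of the Hankel matrix has degree at most $(a^2+b^2)/2$, with equality only on the diagonal. This leads to the following statement.

\begin{proposition}\label{prop:main}
Let $\G$ be strongly connected, with a self-loop at every vertex. Over any field, for every vertex $r$ and every $1\le j\le n$, $\det H^{(r)}_j$ is a non-zero polynomial of degree $j^2$ in the parameters. $\hfill\square$
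\end{proposition}

\subsection{Real-valued parameters}

The first consequence is Theorem 1 of \cite{GY}, which is the case $j=n$ of the next result.

\begin{theorem}\label{thm:real}
Let $\G$ be strongly connected, with a self-loop at every vertex. For all parameters outside a set of Lebesgue measure zero in $\R^{m+n}$, we have $\rank H^{(r)}_j=j$ for every vertex $r$ and every $1\le j\le n$. $\hfill\square$
\end{theorem}

\section{Counting agents over a finite field}
\label{sec:finite}

Since Proposition~\ref{prop:main} holds over every field, it also gives Theorem 2 of \cite{GY}.

\begin{theorem}\label{thm:finite}
Let $\G$ be strongly connected, with a self-loop at every vertex, and let the parameters be independent and uniform in $\F_q$. Then each vertex $r$ satisfies
\[ \prob\Big(\rank H^{(r)}_n=n\Big)\ge 1-\frac{n^2}{q}\,. \]
Furthermore, with $d=(n^3+n)/2$,
\[ \prob\Big(\rank H^{(r)}_n=n \text{ for all } r\Big)\ge 1-\frac{d}{q}\,. \]
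$\hfill\square$
\end{theorem}

The assumptions $q\ge n^2$ and $q\ge d$ made in \cite{GY} are omitted, because the respective bounds are trivial when they fail.

\section{The stopping rule of the algorithm}
\label{sec:stop}

In the algorithm of \cite{GY}, agent $r$ returns
\[ \tilde n_r=\min\big\{\,j\ge1:\ \det H^{(r)}_j=0\,\big\}-1 . \]
We assume here that all agents keep iterating after returning their count. The matrix $H^{(r)}_{n+1}$ is always singular, by the factorization (\ref{eq:factor}) in the appendix. Hence $\tilde n_r\le n$, with equality exactly when $H^{(r)}_1,\dots,H^{(r)}_n$ are all invertible.

Proposition 1 of \cite{GY} asserts that a singular matrix in this sequence is followed only by singular ones, so that it would suffice to consider $H^{(r)}_n$. That assertion fails in general. Take $n=2$, all four weights equal to $1$, and $\vt x(0)=(0,1)^T$. The first agent observes $0,1,2$, so its first two Hankel determinants are $0$ and $-1$.

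The two theorems of \cite{GY} do not depend on that assertion. Over the reals, Theorem~\ref{thm:real} covers every $j\le n$, and so gives $\tilde n_r=n$ for all $r$ and almost all parameters. Over a finite field, the guarantee for one agent can be recovered with the same constant.

\begin{proposition}\label{prop:stop}
Under the assumptions of Theorem~\ref{thm:finite}, each vertex $r$ satisfies $\prob(\tilde n_r=n)\ge 1-n^2/q$. $\hfill\square$
\end{proposition}

The proof treats each leading minor as a polynomial in the random initial vector, as in the analysis of randomized Lanczos algorithms by Eberly and Kaltofen \cite{EK}. For the event that all agents return $n$, a union bound gives probability at least $1-n^3/q$. We do not claim the bound $1-d/q$ for this event, which is more restrictive than the one in Theorem~\ref{thm:finite}.

\section{Example and discussion}
\label{sec:discussion}

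Let $n=3$ and $r=0$, and suppose that the tree consists of the edges from $1$ to $0$ and from $2$ to $0$. The substitution in the appendix gives these edges weight $1$, gives the loops weights $1,t,t^2$, and sets $\vt x(0)=(1,1,t^{-2})^T$. Then
\[ y^{(0)}(k)=1+\sum_{i=0}^{k-1}t^i+t^{-2}\sum_{i=0}^{k-1}t^{2i}. \]
The degrees of the entries of $H^{(0)}_3$ are at most
\[ \begin{bmatrix}0&0&1\\0&1&2\\1&2&4\end{bmatrix}, \]
and the diagonal entries have leading terms $1,t,t^4$. Their product has leading term $t^5$, while the other five terms of the determinant have degree at most $4$. In characteristic $2$, the leading terms of $y^{(0)}(1)$ and $y^{(0)}(3)$ cancel. This is harmless, because off the diagonal we only need upper bounds.

The delicate step in the proof of \cite{GY} is the choice of an eigenvector matrix whose first column consists of ones. This requires every left eigenvector of the tree system to be non-zero at the root, which is equivalent to the controllability being proved. Our proof has no such step, and needs no supply of distinct field elements. It also reverses the order of the deduction: one substitution shows that the Hankel determinant is non-zero, and the controllability and observability determinants are then non-zero because they are its factors. These factors enter Theorem~\ref{thm:finite} only to give the constant $d$.

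\appendix[\textbf{Proofs}]

\textbf{Proof of Prop.~\ref{prop:main}}:
Each $y^{(r)}(k)$ is homogeneous of degree $k+1$ in the parameters. So the term of $\det H^{(r)}_j$ indexed by a permutation $\sigma$ is homogeneous of degree $\sum_{a<j}(a+\sigma(a)+1)=j^2$. It remains to find a substitution under which the determinant is non-zero.

Let $\ell_v$ be the length of a shortest path from $v$ to $r$. Number the vertices $0,\dots,n-1$ so that $\ell_v$ is non-decreasing; thus $r=0$. For each $v>0$, choose one edge from $v$ to a vertex at distance $\ell_v-1$. The chosen edges lead from $v$ to $0$ in $\ell_v$ steps, through decreasing vertices, so $\ell_v\le v$. With $t$ an indeterminate, substitute
\begin{itemize}
\item weight $t^v$ on the self-loop at $v$;
\item weight $1$ on the chosen edges, and $0$ on the remaining ones;
\item initial state $\xi_v=t^{v(\ell_v-v)}$.
\end{itemize}

By matrix multiplication, $y^{(r)}(k)$ is a sum over the walks of length $k$ ending at $0$. Each walk contributes the initial state of its first vertex times the product of its edge weights. A walk from $v$ with a non-zero contribution consists of the $\ell_v$ chosen edges leading to $0$, and of $k-\ell_v$ loops at vertices not exceeding $v$. It therefore contributes $t^e$, where
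\[ e\le v(\ell_v-v)+v(k-\ell_v)=v(k-v), \]
with equality exactly when all its loops are at $v$.

Now take $k=a+b$, with $0\le a,b<j$. By (\ref{eq:square}), we have $e\le(a^2+b^2)/2$, and equality holds exactly when $a=b=v$ and all the loops are at $v$. For $a=b$ there is precisely one such walk, since $a$ is a vertex and $2a\ge\ell_a$. Consequently
\begin{align*}
y^{(r)}(2a)&=t^{a^2}+\text{terms of lower degree},\\
\deg y^{(r)}(a+b)&<(a^2+b^2)/2\qquad\text{if }a\ne b.
\end{align*}
In the expansion of $\det H^{(r)}_j$, the identity permutation thus gives a term with leading monomial $t^S$, where $S=\sum_{a<j}a^2$. Any other permutation $\sigma$ gives a term of degree less than $\sum_{a<j}(a^2+\sigma(a)^2)/2=S$. Hence the coefficient of $t^S$ in the determinant is $1$.
$\hfill\blacksquare$\\

\textbf{Proof of Theorems~\ref{thm:real} and~\ref{thm:finite}}:
The zero set of a non-zero real polynomial has Lebesgue measure zero. Applying this to the finitely many polynomials in Prop.~\ref{prop:main} proves Theorem~\ref{thm:real}. Over $\F_q$ we use the following standard bound.

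\begin{lemma}[Schwartz--Zippel \cite{Schwartz,Zippel}]\label{lem:SZ}
A non-zero polynomial over $\F_q$ of degree at most $D$ vanishes with probability at most $D/q$ when its variables are independent and uniform in $\F_q$.
\end{lemma}

Applied to $\det H^{(r)}_n$, it gives the first bound of Theorem~\ref{thm:finite}. For the second, let $O^{(r)}_j$ have rows $\vt e_r^TA^a$ and let $C_j$ have columns $A^b\vt x(0)$, for $0\le a,b<j$. Then
\begin{equation}\label{eq:factor}
H^{(r)}_j=O^{(r)}_jC_j .
\end{equation}
For $j=n$ both factors are square, so their determinants are non-zero polynomials by Prop.~\ref{prop:main}. Row $a$ of $O^{(r)}_n$ has degree $a$ and column $b$ of $C_n$ has degree $b+1$, so the determinants have degrees $n(n-1)/2$ and $n(n+1)/2$, respectively. Hence
\[ \det C_n\cdot\prod_r\det O^{(r)}_n \]
is a non-zero polynomial of degree $n(n+1)/2+n^2(n-1)/2=d$. Wherever it does not vanish, every $H^{(r)}_n$ is invertible, and Lemma~\ref{lem:SZ} gives the second bound.
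$\hfill\blacksquare$\\

\textbf{Proof of Prop.~\ref{prop:stop}}:
By the previous proof and Lemma~\ref{lem:SZ}, $O^{(r)}_n$ is singular with probability at most $n(n-1)/(2q)$. Fix a matrix $A$ for which it is invertible, and fix $1\le j\le n$. We claim that $\det H^{(r)}_j$ is still non-zero as a polynomial in the initial states alone.

Over the algebraic closure of $\F_q$, the matrix $A$ is triangularizable, so it has an invariant subspace $W$ of dimension $j$. Choose a non-zero $\vt x(0)\in W$ satisfying the $j-1$ linear conditions $y^{(r)}(k)=0$ for $0\le k<j-1$. If $y^{(r)}(j-1)$ were also zero, the Cayley--Hamilton theorem on $W$ would give $y^{(r)}(k)=0$ for all $k$. Then $O^{(r)}_n\vt x(0)=0$, a contradiction. So $H^{(r)}_j$ has zeros above its anti-diagonal and non-zero entries on it, which proves the claim.

This polynomial has degree $j$, and the initial states are independent of $A$. By Lemma~\ref{lem:SZ}, it vanishes with conditional probability at most $j/q$. Altogether,
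\[ \prob(\tilde n_r\ne n)\le\frac{n(n-1)}{2q}+\sum_{j=1}^n\frac jq=\frac{n^2}{q}\,. \]
$\hfill\blacksquare$

\end{document}
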